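\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,graphicx}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\infr}[3]{\dfrac{#1}{#2}\,(#3)}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\parr}{\mathbin{\rotatebox[origin=c]{180}{\&}}}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\Mo}{\mathbf{M}^{\omega}}
\newcommand{\Mp}{\mathbf{M}^{+}}
\newcommand{\GN}{\mathbf{G}_N}
\newcommand{\Lo}[1]{\mathbf{L}^{\omega}_{#1}}
\newcommand{\Lp}[1]{\mathbf{L}^{+}_{#1}}
\newcommand{\Seq}{\mathrm{Seq}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\clo}{\mathsf{clo}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\cut}{\mathsf{cut}}
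\newcommand{\fix}{\mathsf{fix}}
\newcommand{\wk}{\mathsf{w}}
\newcommand{\ct}{\mathsf{c}}

\title{Cut-elimination for the full mu-calculus with the $\omega$-rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a syntactic cut-elimination procedure for the full modal mu-calculus. It takes a well-founded derivation in which cut, induction and the $\omega$-rule are freely mixed, reads a finite part of it, and returns a cut-free derivation with the $\omega$-rule. The cuts are removed by normalizing one simply typed $\lambda$-term. We also study the corresponding substructural calculi with additive and multiplicative connectives. Without contraction, cut is not admissible. With contraction but without weakening, cut is admissible, but no algorithm eliminates it from recursive derivations.
\end{abstract}

\section{Introduction}

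The modal $\mu$-calculus adds least and greatest fixed points of positive operators to modal logic. Much of its expressive power, and most of the difficulty of its proof theory, comes from interleaving: an inner fixed point may depend on the variable of an outer one.

Kozen~\cite{koz88} axiomatizes the logic with an $\omega$-rule, which infers a greatest fixed point from all its finite approximations. J\"ager, Kretz and Studer~\cite{jks} prove by a model construction that a cut-free system of this kind is complete. Syntactic cut-elimination for such systems has been obtained for fragments. Br\"unnler and Studer~\cite{bs12} treat a fragment containing common knowledge and $\mathsf{PDL}$, and Mints~\cite{mints} treats non-iterated fixed points with Buchholz' $\Omega$-rule. By iterating the $\Omega$-rule, Mints and Studer~\cite{ms} transform finitary derivations with induction and cut into cut-free derivations with the $\omega$-rule. Their theorem has two restrictions. The language has only one variable, which excludes interleaving. Moreover, the given derivation may not use the $\omega$-rule, so the theorem does not cover a cut between two of the derivations that it produces.

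Later work has mostly changed the notion of proof. Bauer and Saurin~\cite{bauer} obtain syntactic cut-elimination for non-wellfounded proofs of the full $\mu$-calculus by infinite reduction sequences, and they note that the results for the $\omega$-rule reach only proper fragments. Afshari and Kloibhofer~\cite{ak} eliminate cuts from cyclic proofs of the alternation-free fragment, and Curzi and Leigh~\cite{cl} develop reducibility candidates for non-wellfounded linear logic. There are also well-founded infinitary systems for linear logic that admit cut~\cite{djs,dp}. These introduce a least fixed point from one of its approximations rather than by the closure rule, and in general they do not derive induction.

This paper removes both restrictions from the theorem of Mints and Studer. Theorem~\ref{th:main} gives a cut-elimination procedure for arbitrary formulae and for derivations that combine cut, induction and the $\omega$-rule in any way. We compute a number $m$ from the endsequent alone, replace every fixed point by its $m$-th approximation, and keep only premise number $m$ of every $\omega$-inference. The remaining finite derivation is translated, inference by inference, into a simply typed $\lambda$-term. The normal form of this term is a finite cut-free derivation of an approximation of the endsequent. We locate repetitions in it and unfold them into the required derivation. The procedure involves neither proof search nor Kripke models. As in~\cite{ms}, the mere existence of a cut-free derivation already follows from the semantic results of~\cite{koz88,jks}, and the contribution lies in the transformation.

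We then determine how the result depends on the structural rules (Theorem~\ref{th:struct}). In the linear and the affine version of the system with the $\omega$-rule, cut is not admissible. In the version with contraction but without weakening, cut and induction are admissible for the full language, yet no algorithm turns recursive derivations into cut-free ones. Thus admissibility and effective elimination are different properties for systems of this kind, and the second fails as soon as either structural rule is dropped.

Several of our tools are borrowed. The translation is a finite, term-level form of Okada's phase semantic argument~\cite{okada}, which has been applied to fixed points in~\cite{djs,sgs}. Terui~\cite{terui} relates that argument to the $\Omega$-rule, and Avigad~\cite{avigad} extracts algorithms from algebraic cut-elimination proofs. Finite phase spaces built from subformulae go back to~\cite{lafont,ot}. Lemma~\ref{l:stab} is a variant of the finite convergence of greatest fixed points in intuitionistic logic, see~\cite{ggs}. Studer~\cite{studer} selects one large premise of each $\omega$-inference to obtain non-wellfounded proofs from cut-free derivations. Traces and lexicographic signatures are taken from~\cite{se,nw}. Finally, Lemma~\ref{l:finite} combines Kozen's use of well-quasi-orders~\cite{koz88} with the regularity criterion of~\cite{ehr}.

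\section{Syntax}

We use atomic propositions $p_0,p_1,\ldots$, their negations $\ov{p_0},\ov{p_1},\ldots$, and infinitely many variables $X,Y,\ldots$.

\begin{definition}
The grammar of \emph{operator forms} is
\[
A ::= p \mid \ov p \mid \top \mid \bot \mid X \mid A\land A \mid A\lor A \mid \Box A \mid \Diamond A \mid \mu X.A \mid \nu X.A .
\]
A \emph{formula} is an operator form in which no variable is free.
\end{definition}

The negation $\lnot A$ exchanges $p$ with $\ov p$, $\top$ with $\bot$, $\land$ with $\lor$, $\Box$ with $\Diamond$, and $\mu$ with $\nu$, and it leaves variables unchanged. If $\mu X.A$ or $\nu X.A$ is a formula and $B$ is a formula, then $A(B)$ results from substituting $B$ for the free occurrences of $X$ in $A$. We put $A^0(B):=B$ and $A^{i+1}(B):=A(A^i(B))$. Formulae need not be guarded.

\section{Systems $\Mo$ and $\Mp$}

A sequent is a finite set of formulae. The cut-free system $\Mo$ is shown in the upper part of Figure~\ref{fig:M}, and $\Mp$ consists of all axioms and rules in that figure. Derivations are well-founded trees. A derivation is \emph{recursive} if a total recursive function tells us, for each finite sequence of numbers, whether it is the address of a node and which inference is made there. An \emph{index} of the derivation is an index of such a function.

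\begin{figure}[ht]
\centering
\fbox{\parbox{.93\linewidth}{
\[
\Gamma,p,\ov p \qquad \Gamma,\top \qquad
\infr{\Gamma,A,B}{\Gamma,A\lor B}{\lor} \qquad
\infr{\Gamma,A\qquad\Gamma,B}{\Gamma,A\land B}{\land}
\]
\[
\infr{\Gamma,A}{\Diamond\Gamma,\Box A,\Sigma}{\Box} \qquad
\infr{\Gamma,A(\mu X.A)}{\Gamma,\mu X.A}{\clo} \qquad
\infr{\Gamma,A^i(\top)\quad\text{for all } i\geq 0}{\Gamma,\nu X.A}{\omega}
\]
\hrule
\[
\Gamma,A,\lnot A \qquad
\infr{\lnot (A(B)),B}{\lnot\mu X.A,B}{\ind} \qquad
\infr{\Gamma,A\qquad\Gamma,\lnot A}{\Gamma}{\cut}
\]
}}
\caption{System $\Mo$ and the additional axioms and rules of $\Mp$}
\label{fig:M}
\end{figure}

The finitary system $\mathbf M$ of~\cite{ms} is a subsystem of $\Mp$. In that paper $\top$ abbreviates $p\lor\ov p$. After this replacement, an $\Mo$-derivation of one of their sequents is a derivation in their cut-free system.

\section{System $\GN$}\label{s:G}

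Until the end of Section~\ref{s:ce} we fix a sequent $\Gamma_0$. We need an intermediate cut-free system that has only finitely many sequents.

A \emph{position} is a node in the syntax tree of a member of $\Gamma_0$. Let $n$ be the number of positions and let $A_u$ be the operator form at position $u$. We write $u_0,u_1$ for the children of a binary position and $u'$ for the child of a unary one. A variable position is \emph{bound at} its nearest ancestor that binds this variable.

\begin{definition}
An \emph{item} is a pair $a=(u,\alpha)$, where $u$ is a position and the \emph{annotation} $\alpha$ assigns a natural number to each $\nu$-position that is a proper ancestor of $u$. The \emph{label} of $a$ is the symbol at $u$. The \emph{successors} of $a$ are the following items.
\begin{enumerate}
\item For a binary label they are $a_0:=(u_0,\alpha)$ and $a_1:=(u_1,\alpha)$.
\item For the labels $\Box$, $\Diamond$ and $\mu$ the successor is $a':=(u',\alpha)$.
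\item For the label $\nu$ they are $a^{[i]}:=(u',\alpha[u\mapsto i])$ for $i\geq0$.
\item Let $u$ be a variable bound at $v$, and let $\beta$ be the restriction of $\alpha$ to the proper ancestors of $v'$. If $v$ is a $\mu$-position, then $a':=(v',\beta)$. If $v$ is a $\nu$-position and $\alpha(v)=i+1$, then $a':=(v',\beta[v\mapsto i])$. If $\alpha(v)=0$, then $a$ has no successor and is called \emph{exhausted}.
\end{enumerate}
\end{definition}

Let $\Delta_0$ consist of the items at the roots. Their annotations are empty.

\begin{lemma}\label{l:den}
We can compute for each item $a$ a formula $|a|$, which it \emph{denotes}, such that the items of $\Delta_0$ denote the members of\/ $\Gamma_0$ and the following holds.
\begin{enumerate}
\item Literals and constants denote themselves. For a binary label $\circ$ we have $|a|=|a_0|\circ|a_1|$. For the labels $\Box$ and $\Diamond$ we have $|a|=\Box|a'|$ and $|a|=\Diamond|a'|$, respectively.
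\item If the label is $\mu$ or a $\mu$-bound variable, then $|a|$ has the form $\mu X.B$ and $|a'|=B(\mu X.B)$.
\item If the label is $\nu$, then $|a|$ has the form $\nu X.B$ and $|a^{[i]}|=B^{i+1}(\top)$.
\item If the label is a $\nu$-bound variable, then $|a|=\top$ if $a$ is exhausted, and $|a|=|a'|$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
By recursion on the depth of $u$ we attach a substitution $\sigma$ to $a=(u,\alpha)$ and put $|a|:=A_u\sigma$. At a root, $\sigma$ is empty. Otherwise $a$ inherits the substitution of its parent $v$, taken with the restricted annotation. In addition, if $v$ is a binder and denotes $\mu X.B$ or $\nu X.B$, we set $\sigma(X)$ to $\mu X.B$ or $B^{\alpha(v)}(\top)$, respectively. Then the child of the binder denotes $B(\sigma(X))$, and a variable bound at $v$ denotes $\sigma(X)$. This gives all claims.
\end{proof}

Let $N$ be a natural number. A sequent of $\GN$ is a set of items whose annotations have values at most $N$. We write $\Seq$ for the finite set of these sequents, and we put
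\[
\Delta^-:=\{b' \mid b\in\Delta \text{ has label }\Diamond\}.
\]
Figure~\ref{fig:G} lists the axioms and rules. In $(\lor)$, $(\land)$, $(\Box)$ and $(\nu)$ the principal item $a$ has the label that names the rule. In $(\fix)$ it has label $\mu$ or is a variable that is not exhausted.

\begin{figure}[ht]
\centering
\fbox{\parbox{.93\linewidth}{
\[
\Delta,a,b\quad(a,b\text{ labelled }p,\ov p) \qquad\quad
\Delta,a\quad(a\text{ labelled $\top$ or exhausted})
\]
\[
\infr{\Delta,a_0,a_1}{\Delta,a}{\lor}\qquad
\infr{\Delta,a_0\qquad\Delta,a_1}{\Delta,a}{\land}\qquad
\infr{\Delta^-,a'}{\Delta,a}{\Box}
\]
\[
\infr{\Delta,a'}{\Delta,a}{\fix}\qquad
\infr{\Delta,a^{[N]}}{\Delta,a}{\nu}\qquad
\infr{\Delta}{\Delta,\Sigma}{\wk}
\]
}}
\caption{System $\GN$}
\label{fig:G}
\end{figure}

\section{Embedding}\label{s:emb}

In this section $N$ is arbitrary, all items have values at most $N$, and
\[
m:=|\Seq|+N+1 .
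\]
The target of the embedding is the simply typed $\lambda$-calculus with function types $\to$ and finite products $\land$. It has an atomic type $D_\Delta$ for each $\Delta\in\Seq$. For each inference of $\GN$ with premises $\Delta_1,\ldots,\Delta_k$ and conclusion $\Delta$, axioms included, it has a constant of type $D_{\Delta_1}\to\cdots\to D_{\Delta_k}\to D_\Delta$.

We write $\Vdash\varphi$ when we have constructed a closed term of type $\varphi$. Such a term is a derivation of $\varphi$ in minimal logic from the types of the constants, and we describe it in this way. All inductions and case distinctions take place outside the calculus. Hence each proof in this section is an explicit recipe for a term.

A \emph{family} $U$ assigns to each $\Delta\in\Seq$ a type, which we write as $\Delta\in U$. We specify families in set notation:
\begin{gather*}
D:=\{\Delta\mid D_\Delta\},\qquad P_a:=\{\Delta\mid D_{\Delta,a}\},\qquad
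U\cap V:=\{\Delta\mid \Delta\in U\land\Delta\in V\},\\
U^\perp:=\Bigl\{\Sigma\Bigm| \bigwedge_{\Delta\in\Seq}(\Delta\in U\to D_{\Delta,\Sigma})\Bigr\},\qquad
U^+:=\{\Delta\mid\Delta^-\in U\},\qquad \Box U:=(U^+)^{\perp\perp}.
\end{gather*}
The empty intersection is called $\one$. The type $U\sub V$ is $\bigwedge_\Delta(\Delta\in U\to\Delta\in V)$, and $U\equiv V$ stands for inclusion in both directions. Observe that $U\sub P_a$ and $\{a\}\in U^\perp$ are the same type. The operation $U^\perp$ takes over the role of the $\Omega$-rule, with only finitely many side sequents.

A family $U$ is \emph{regular} if $\Vdash U^{\perp\perp}\sub U$. It is \emph{persistent} if $\Vdash \Delta\in U\to\Sigma\in U$ whenever $\Delta\subseteq\Sigma$.

\begin{lemma}\label{l:basic}
For all families $U$ and $V$ we have the following.
\begin{enumerate}
\item $\Vdash U\sub U^{\perp\perp}$ and\/ $\Vdash U\sub V\to V^\perp\sub U^\perp$.
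\item The families $U^\perp$, $D$, $P_a$ and finite intersections of regular families are regular. If\/ $U$ is regular, then it is persistent and\/ $\Vdash D\sub U$. Moreover $\Vdash D^\perp\equiv\one$.
\item If\/ $U$ and $V$ are persistent, then $\Vdash U\cap V\sub D\leftrightarrow V\sub U^\perp$.
\item $\Vdash U\sub V\to\Box U\sub\Box V$ and\/ $\Vdash\one\sub\Box\one$. If\/ $U$ and $V$ are regular, then $\Vdash\Box U\cap\Box V\sub\Box(U\cap V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is immediate from the definition. It makes $(\cdot)^{\perp\perp}$ a closure operator that fixes $U^\perp$, so $U^\perp$ and intersections of regular families are regular. The families $D$ and $P_a$ are regular because $\emptyset\in D^\perp$ and $\{a\}\in P_a^\perp$. The constants for $(\wk)$ show that every $V^\perp$ is persistent and includes $D$, and that $\one\sub D^\perp$. This proves the second claim.

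For the third, assume $U\cap V\sub D$, $\Sigma\in V$ and $\Delta\in U$. Persistence puts $\Delta\cup\Sigma$ in $U\cap V$, and we get $D_{\Delta,\Sigma}$. Conversely, $V\sub U^\perp$ and $\Delta\in U\cap V$ give $D_{\Delta,\Delta}$, which is $D_\Delta$.

Only the last part of the fourth claim needs an argument. For persistent $U$ and $W$, the third claim and $U^\perp\equiv U^{\perp\perp\perp}$ show that $U\cap W\sub D$ implies $U^{\perp\perp}\cap W\sub D$. Applying this twice to $U\cap V\cap(U\cap V)^\perp\sub D$, we obtain $U^{\perp\perp}\cap V^{\perp\perp}\sub(U\cap V)^{\perp\perp}$ for persistent $U,V$. Now use this for the persistent families $U^+$ and $V^+$, whose intersection is $(U\cap V)^+$.
\end{proof}

The next lemma allows us to replace fixed points by iterations of a fixed length. Its proof never has to decide whether a type is inhabited.

\begin{lemma}\label{l:stab}
Let $\Phi$ map families to families, with $\Vdash U\sub V\to\Phi U\sub\Phi V$ for all $U,V$. Then $\Vdash\Phi^m\one\sub\Phi^{m+1}\one$.
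\end{lemma}
\begin{proof}
Put $Z_j:=\Phi^j\one$. Monotonicity gives $\Vdash Z_{j+1}\sub Z_j$. We show by induction on $j$ that for every set $T\subseteq\Seq$ with $|\Seq\setminus T|\leq j$,
\[
\Vdash\Bigl(\bigwedge_{\Sigma\in T}\Sigma\in Z_{j+1}\Bigr)\to Z_j\sub Z_{j+1}.
\]
For $j=0$ we have $T=\Seq$, and the claim is trivial. Let $|\Seq\setminus T|\leq j+1$. Assume $\Sigma\in Z_{j+2}$ for all $\Sigma\in T$, and assume $\Delta\in Z_{j+1}$. We need $\Delta\in Z_{j+2}$. If $\Delta$ belongs to $T$, this is an assumption. Otherwise the induction hypothesis applies to $T\cup\{\Delta\}$, all of whose members are in $Z_{j+1}$. It yields $Z_j\sub Z_{j+1}$. Monotonicity gives $Z_{j+1}\sub Z_{j+2}$, and hence $\Delta\in Z_{j+2}$. The lemma is the case $j=m$, $T=\emptyset$.
\end{proof}

\begin{definition}
Let $\rho$ assign families to variables. The family $\sem A_\rho$ is defined by recursion on $A$:
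\begin{align*}
\sem{p}_\rho&:=\textstyle\bigcap\{P_a\mid a\text{ has label }p\} & \sem{\ov p}_\rho&:=\sem p_\rho^\perp\\
\sem{\top}_\rho&:=\one & \sem{\bot}_\rho&:=D\\
\sem{A\land B}_\rho&:=\sem A_\rho\cap\sem B_\rho & \sem{A\lor B}_\rho&:=(\sem A_\rho^\perp\cap\sem B_\rho^\perp)^\perp\\
\sem{\Box A}_\rho&:=\Box\sem A_\rho & \sem{\Diamond A}_\rho&:=(\Box(\sem A_\rho^\perp))^\perp\\
\sem{\nu X.A}_\rho&:=\Phi^m\one & \sem{\mu X.A}_\rho&:=\Phi^m D
\end{align*}
and $\sem X_\rho:=\rho(X)$, where $\Phi U:=\sem A_{\rho[X\mapsto U]}$. For formulae we omit $\rho$.
\end{definition}

\begin{lemma}\label{l:trans}
The translation has the following properties.
\begin{enumerate}
\item $\Vdash\bigl(\bigwedge_X\rho(X)\sub\tau(X)\bigr)\to\sem A_\rho\sub\sem A_\tau$, where $X$ ranges over the free variables of $A$.
\item If all $\rho(X)$ are regular, then so is $\sem A_\rho$. If also $\Vdash\tau(X)\equiv\rho(X)^\perp$ for all $X$, then $\Vdash\sem{\lnot A}_\tau\equiv\sem A_\rho^\perp$.
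\item If $\mu X.A$ and $B$ are formulae, then $\sem{A(B)}=\sem A_{[X\mapsto\sem B]}$ and\/ $\Vdash\sem{A(\mu X.A)}\sub\sem{\mu X.A}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims and the equation in the third follow by induction on $A$, using Lemma~\ref{l:basic}. At a binder, the induction hypothesis for the body is applied $m$ times. For the second claim this starts from $\one\equiv D^\perp$ or $D\equiv\one^\perp$.

For the remaining inclusion, let $\Phi$ and $\Psi$ be the operations given by $A$ and $\lnot A$. The second claim yields $\Psi^j\one\equiv(\Phi^jD)^\perp$ for all $j$. By the first claim, Lemma~\ref{l:stab} applies to $\Psi$, so $(\Phi^mD)^\perp\sub(\Phi^{m+1}D)^\perp$. Since $\Phi^mD$ is regular, we get $\Phi^{m+1}D\sub\Phi^mD$.
\end{proof}

To return from families to items, we say that $\rho$ \emph{fits} $(u,\alpha)$ if $\Vdash\rho(X)\sub P_b$ for every item $b=(x,\gamma)$ such that $x$ is a free occurrence of a variable $X$ in $A_u$ and $\gamma$ extends $\alpha$.

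\begin{lemma}\label{l:back}
If $\rho$ fits $a=(u,\alpha)$, then $\Vdash\sem{A_u}_\rho\sub P_a$.
\end{lemma}
\begin{proof}
We use induction on $A_u$. If $u$ is not a binder, then $U$, or $U_0$ and $U_1$, are the translations of its children.
\begin{enumerate}
\item For a variable the claim is the assumption. For $p$ it holds by definition, for $\top$ by an axiom, and for $\bot$ by $(\wk)$. For $\ov p$ the axioms give $\{a\}\in\sem p$, and hence $\sem p^\perp\sub P_a$.
\item For $\land$ the rule $(\land)$ gives $P_{a_0}\cap P_{a_1}\sub P_a$. For $\lor$ the induction hypothesis and persistence give $\{a_0,a_1\}\in U_0^\perp\cap U_1^\perp$. So $\Delta\in\sem{A_u}_\rho$ implies $D_{\Delta,a_0,a_1}$, and we apply $(\lor)$.
\item For $\Box$ we have $U\sub P_{a'}$, so the rule $(\Box)$ gives $U^+\sub P_a$. This suffices because $P_a$ is regular. For $\Diamond$ we have $\{a\}^-=\{a'\}\in U^\perp$. Thus $\{a\}\in\Box(U^\perp)$, and the claim follows.
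\item Let $A_u=\mu X.A$, with associated operation $\Phi$. The items $b=(x,\gamma)$ with $x$ bound at $u$ and $\gamma\supseteq\alpha$ satisfy $b'=a'$. So $(\fix)$ gives $P_{a'}\sub P_b$, and likewise $P_{a'}\sub P_a$. We claim that $\rho[X\mapsto\Phi^jD]$ fits $a'$ for all $j$. For $j=0$ use $D\sub P_b$. If the claim holds for $j$, the induction hypothesis gives $\Phi^{j+1}D\sub P_{a'}\sub P_b$, so it holds for $j+1$. In particular $\Phi^mD\sub P_{a'}\sub P_a$.
\item Let $A_u=\nu X.A$. By a side induction on $i\leq N$ we show
\begin{equation}\label{eq:nu}
\Vdash\Phi^{j+1}\one\sub P_{a^{[i]}}\qquad\text{for all } j\geq i .
\end{equation}
By the main induction hypothesis it suffices that $\rho[X\mapsto\Phi^j\one]$ fits $a^{[i]}$. So let $b=(x,\gamma)$ with $x$ bound at $u$ and $\gamma\supseteq\alpha[u\mapsto i]$. If $i=0$, then $b$ is exhausted and $\one\sub P_b$. Otherwise $b'=a^{[i-1]}$, and the side induction hypothesis and $(\fix)$ give $\Phi^j\one\sub P_{b'}\sub P_b$. This proves~\eqref{eq:nu}. Since $m>N$, the rule $(\nu)$ now yields $\Phi^m\one\sub P_{a^{[N]}}\sub P_a$.\qedhere
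\end{enumerate}
\end{proof}

\begin{theorem}\label{th:emb}
From an $\Mp$-derivation of\/ $\Gamma_0$ we can compute a closed term of type $D_{\Delta_0}$. The computation reads a finite part of the derivation, and at each $\omega$-inference it uses only premise number $m$.
\end{theorem}
\begin{proof}
Discard all other premises of $\omega$-inferences. The remaining tree is well-founded and finitely branching, hence finite. For a sequent $\Gamma$ put $\Gamma^*:=\bigcap_{A\in\Gamma}\sem A^\perp$. By recursion on the tree we construct a term of type $\Gamma^*\sub D$ for each sequent $\Gamma$ in it. By Lemma~\ref{l:basic}, the type for a sequent $\Gamma,A$ is equivalent to $\Gamma^*\sub\sem A$. We use this and $\sem{\lnot A}\equiv\sem A^\perp$ throughout.
\begin{enumerate}
\item The axioms follow from $\sem A\cap\sem A^\perp\sub D$ and $\Gamma^*\sub\one$.
\item The case $(\land)$ is immediate. For $(\lor)$ use $\sem{A\lor B}^\perp\equiv\sem A^\perp\cap\sem B^\perp$.
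\item For $(\Box)$ we are given $\Gamma^*\sub\sem A$. Lemma~\ref{l:basic} yields
\[
(\Diamond\Gamma,\Sigma)^*\sub\bigcap_{B\in\Gamma}\Box(\sem B^\perp)\sub\Box(\Gamma^*)\sub\sem{\Box A}.
\]
\item The case $(\clo)$ is the last claim of Lemma~\ref{l:trans}.
\item For $(\omega)$ we have $\sem{A^m(\top)}=\sem{\nu X.A}$ by the same lemma.
\item For $(\ind)$ we are given $\Phi\sem B\sub\sem B$, where $\Phi$ is the operation of $A$. Starting from $D\sub\sem B$ and using monotonicity $m$ times, we get $\sem{\mu X.A}\sub\sem B$.
\item For $(\cut)$ the premises give $\Gamma^*\sub\sem A\cap\sem A^\perp\sub D$.
\end{enumerate}
We arrive at a term of type $\Gamma_0^*\sub D$. If $a$ is the root item of $A\in\Gamma_0$, then Lemma~\ref{l:back} gives $\Vdash\{a\}\in\sem A^\perp$. By persistence $\Vdash\Delta_0\in\Gamma_0^*$, and therefore $\Vdash D_{\Delta_0}$.
\end{proof}

\section{Cut elimination}\label{s:ce}

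In the simply typed $\lambda$-calculus with products, every sequence of $\beta$-reductions terminates~\cite{glt}. Normalization removes all types that stem from cut formulae.

\begin{lemma}[Normalization]\label{l:norm}
A closed $\beta$-normal term of type $D_\Delta$ is a finite $\GN$-derivation of $\Delta$, written as a tree of constants.
\end{lemma}
\begin{proof}
A term of atomic type is neither an abstraction nor a tuple. Being normal, it consists of a head followed by applications and projections. As the term is closed, the head is a constant. By the types of the constants, the term is this constant applied to closed normal terms of atomic type, one for each premise. The claim follows by induction.
\end{proof}

It remains to pass from $\GN$ to $\Mo$, for a suitable $N$. Consider an inference in Figure~\ref{fig:G} and one of its premises. An \emph{active link} leads from the principal item to each of its successors displayed in this premise. In $(\Box)$ there is also an active link from each $\Diamond$-item $b\in\Delta$ to $b'$. In the other rules there is a \emph{passive link} from each $b\in\Delta$ to itself. Every item of the premise is the target of a link. Erasing annotations turns the links into triples $(u,e,w)$, where $u,w$ are positions and $e$ is `active' or `passive'. The set of these triples is the \emph{letter} of the premise.

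Let $R_0R_1\ldots$ be an infinite sequence of sets of triples. A \emph{trace} through it is a sequence of triples $(u_k,e_k,u_{k+1})\in R_k$. An active triple that starts at a variable bound at $v$ is a \emph{$v$-step}. A trace is \emph{good} if, for some $\nu$-position $v$, it has infinitely many $v$-steps and all but finitely many $u_k$ are proper descendants of $v$.

A nondeterministic B\"uchi automaton with $O(n^2)$ states recognizes the sequences with a good trace, by guessing the trace and $v$. From a B\"uchi automaton with $k$ states one can compute an equivalent deterministic parity automaton with $2^{O(k\log k)}$ states~\cite{piterman}. Its states carry priorities, and it accepts if the highest priority seen infinitely often is even. Let $\mathcal A$ be the parity automaton so obtained and let $h$ be its number of states. Both depend only on $\Gamma_0$. From now on we set
\[
N:=h\cdot2^n+1 .
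\]

Fix a $\GN$-derivation of $\Delta_0$, with the root at the bottom. For a node $t$, let $\pos(t)$ be the set of positions in its sequent, and let $\st(t)$ be the state of $\mathcal A$ after reading the letters from the root to $t$. If $s$ lies strictly below $t$, then $(s,t]$ is the part of the branch from $s$ to $t$ without $s$. The pair $s,t$ is a \emph{repeat} if $\pos(s)=\pos(t)$, $\st(s)=\st(t)$, and the highest priority of the states on $(s,t]$ is even.

\begin{lemma}\label{l:repeat}
If a node contains an exhausted item, then the branch up to this node contains a repeat.
\end{lemma}
\begin{proof}
Let the item be a variable bound at $v$, and choose a chain of links from $\Delta_0$ to it. The chain can enter the proper descendants of $v$ only by an application of $(\nu)$ at $v$, which sets the value at $v$ to $N$. After the last entry this value changes only in $v$-steps, and each of them lowers it by one. So there are $N$ such steps, and each leads to a node at which the chain is at position $v'$. Two of these nodes, $s$ below $t$, have the same set of positions and the same state.

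Consider the letters from the root to $s$, followed by infinitely many copies of the letters of $(s,t]$. Repeating the part of the chain between $s$ and $t$ gives a good trace, so $\mathcal A$ accepts this sequence. As $\st(s)=\st(t)$, the states seen infinitely often are exactly those on $(s,t]$. Hence $s,t$ is a repeat.
\end{proof}

Prune each branch at the lowest node $t$ that is the upper end of a repeat, if there is one. Call $t$ a \emph{bud}, and choose the lower end of such a repeat as its \emph{companion}. By Lemma~\ref{l:repeat}, every other leaf of the pruned tree contains $\top$ or a complementary pair of literals. A \emph{path} starts at the root, moves from nodes to premises, and jumps from buds to their companions. No letter is read during a jump.

\begin{lemma}\label{l:path}
The sequence of letters along an infinite path has a good trace.
\end{lemma}
\begin{proof}
A bud and its companion have the same state, so $\mathcal A$ is in state $\st(r)$ whenever the path is at $r$. Let $J$ be the set of nodes that are entered from below infinitely often. We claim that $J$ is the union of the segments $(s,t]$ for which the jump from $t$ to $s$ is made infinitely often. Indeed, the path can enter the subtree rooted at $r$ only by moving to $r$ from below. It can leave this subtree only by a jump whose segment contains $r$, and each such jump does leave it. This proves the claim. The highest priority on each segment is even, so the highest priority on $J$ is even and $\mathcal A$ accepts.
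\end{proof}

\begin{lemma}[Unfolding]\label{l:unfold}
From a $\GN$-derivation of $\Delta_0$ we can compute an index of a recursive $\Mo$-derivation of\/ $\Gamma_0$.
\end{lemma}
\begin{proof}
We build the derivation from the root upwards. A \emph{goal} is a triple $(\Gamma,t,f)$. Here $t$ is a node of the pruned tree, $f$ selects an item $f(u)$ at each position $u\in\pos(t)$, and the sequent $\Gamma$ contains all $|f(u)|$. The values in $f(u)$ need not be bounded by $N$. The first goal consists of $\Gamma_0$, the root, and the items of $\Delta_0$.

Let a goal be given. If $t$ is a bud, replace it by its companion. If now $t$ is a leaf or some $f(u)$ is exhausted, then $\Gamma$ is an axiom of $\Mo$ and we stop. Otherwise we imitate the inference at $t$, using Lemma~\ref{l:den}. For $(\wk)$ we keep $\Gamma$ and make no inference. In the other cases let $u$ be the position of the principal item and put $a:=f(u)$.
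\begin{enumerate}
\item For $(\lor)$ and $(\land)$ we apply the same rule to $|a|$, keeping all of $\Gamma$ as side formulae.
\item For $(\fix)$ we apply $(\clo)$ in the same way, unless $a$ is a $\nu$-bound variable. In that case $|a|=|a'|$ and we make no inference.
\item For $(\Box)$ we apply $(\Box)$. The premise consists of $|a'|$ and the formulae $|f(w)'|$ for all $\Diamond$-positions $w\in\pos(t)$.
\item For $(\nu)$ we apply $(\omega)$. The premise $\Gamma,\top$ is an axiom. Each premise $\Gamma,|a^{[i]}|$ becomes a new goal at the single premise of $t$.
\end{enumerate}
We still have to select the items of a new goal at a premise $r$ of $t$. Each triple $(w,e,z)$ in the letter of $r$ \emph{proposes} an item at $z$. This is $f(w)$ if $e$ is passive. If $e$ is active, it is the successor of $f(w)$ at $z$, where in case~4 we take the $a^{[i]}$ of the new goal. Every $z\in\pos(r)$ receives a proposal, and all proposals denote members of the new sequent. We select the proposal whose annotation, listed from the outermost binder inwards, is lexicographically least.

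Suppose there is an infinite succession of goals. It follows an infinite path, which has a good trace $(u_k,e_k,u_{k+1})_k$ by Lemma~\ref{l:path}. Let $v$ witness this. For large $k$, let $g_k$ be the initial part, up to and including $v$, of the annotation that the $k$-th goal selects at $u_k$. The item proposed by the $k$-th triple of the trace has the same initial part, except that a $v$-step lowers its last entry. The selected item is lexicographically at most the proposed one, and this passes to initial parts. So the $g_k$ are tuples of natural numbers of a fixed length that never increase and infinitely often decrease in the lexicographic order. This is impossible.

Hence the construction yields a well-founded derivation, and each of its inferences is computed from the finite pruned tree in finitely many steps.
\end{proof}

Putting the three stages together gives the main result.

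\begin{theorem}\label{th:main}
For every sequent\/ $\Gamma$ of the full modal $\mu$-calculus,
\[
\Mp\vdash\Gamma\quad\Longrightarrow\quad\Mo\vdash\Gamma .
\]
More precisely, embedding, normalization and unfolding form an algorithm that, given any $\Mp$-derivation of\/ $\Gamma$ as an oracle, reads a finite part of it and returns an index of a recursive $\Mo$-derivation of\/ $\Gamma$. At each $\omega$-inference it uses only premise number $m$. The number $m$ is computed from\/ $\Gamma$ alone, and $m\leq2^{2^{O(n^3\log n)}}$ if\/ $\Gamma$ has $n\geq2$ positions.
\end{theorem}
\begin{proof}
Let $\Gamma_0:=\Gamma$ and choose $N$ as above. Apply Theorem~\ref{th:emb}, normalize the term, and then use Lemmas~\ref{l:norm} and~\ref{l:unfold}. For the bound, note that $N\leq2^{O(n^2\log n)}$ and that $\GN$ has at most $n(N+1)^n$ items.
\end{proof}

\section{Structural rules}

Weakening and contraction are built into $\Mo$. To separate them, we now take sequents to be finite multisets, and we replace $\land,\lor$ by the dual pairs $\otimes,\parr$ and $\with,\oplus$ of linear logic. The constant $\bot$ remains the dual of $\top$ and has no rule. For $S\subseteq\{\wk,\ct\}$, the system $\Lo S$ has the rules $(\clo)$ and $(\omega)$, the axioms and logical rules of Figure~\ref{fig:L}, and the structural rules in $S$. The system $\Lp S$ also has the axioms $A,\lnot A$, the rule $(\ind)$, and the cut rule that infers $\Gamma,\Sigma$ from $\Gamma,A$ and $\Sigma,\lnot A$. We omit braces in subscripts.

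\begin{figure}[ht]
\centering
\fbox{\parbox{.93\linewidth}{
\[
p,\ov p\qquad\Gamma,\top\qquad
\infr{\Gamma,A,B}{\Gamma,A\parr B}{\parr}\qquad
\infr{\Gamma,A\qquad\Sigma,B}{\Gamma,\Sigma,A\otimes B}{\otimes}\qquad
\infr{\Gamma,A}{\Diamond\Gamma,\Box A}{\Box}
\]
\[
\infr{\Gamma,A\qquad\Gamma,B}{\Gamma,A\with B}{\with}\qquad
\infr{\Gamma,A_i}{\Gamma,A_0\oplus A_1}{\oplus}\qquad
\infr{\Gamma}{\Gamma,A}{\wk}\qquad
\infr{\Gamma,A,A}{\Gamma,A}{\ct}
\]
}}
\caption{Axioms and rules for the systems $\Lo S$}
\label{fig:L}
\end{figure}

With both structural rules, the two conjunctions and the two disjunctions are interchangeable, and we are back in the classical calculus. The other three cases behave as follows.

\begin{theorem}\label{th:struct}
\leavevmode
\begin{enumerate}
\item Cut is not admissible in $\Lo\emptyset$ or in $\Lo\wk$.
\item Every sequent derivable in $\Lp\ct$ is derivable in $\Lo\ct$.
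\item No partial recursive function maps every index of a recursive $\Lp\ct$-derivation to an index of a recursive $\Lo\ct$-derivation of the same sequent.
\end{enumerate}
\end{theorem}

\subsection{Failure without contraction}

\begin{proof}[Proof of Theorem~\ref{th:struct}(1)]
Let $E:=\nu X.(p\otimes X)$ and $F:=\nu X.(p\otimes(X\otimes X))$, and let $E_i$ and $F_i$ be their $i$-th approximations. We write $\ov p^{\,k}$ for $k$ copies of $\ov p$.

We first work in $\Lo\emptyset$. Induction on $i$ shows that $\Gamma,\ov p^{\,2^i-1},F_i$ is derivable for all $\Gamma$. The rules $(\parr)$ and $(\clo)$ lead from $\Gamma,\ov p,\lnot E$ to $\Gamma,\lnot E$. Hence we get $\lnot E,F_i$ for all $i$, and so $\lnot E,F$.

In the same way we can pass from $\Gamma,\ov p,\lnot F,\lnot F$ to $\Gamma,\lnot F$. By induction on $i$ this gives $\Gamma,\lnot F,E_i$ for all $\Gamma$, and so $\Gamma,\lnot F,E$. Applying $(\otimes)$ to $\ov p,\lnot F,E$ and $\lnot F,E$ gives $\ov p,\lnot F,\lnot F,E\otimes E$, and thus $\lnot F,E\otimes E$.

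A cut on $F$ would yield $\lnot E,E\otimes E$. We show that this sequent is not derivable even in $\Lo\wk$. Call a sequent \emph{bad} if it is contained in one of
\[
\{p\},\qquad \{\ov p^{\,k},E_i\}\ \text{ with }k<i,\qquad \{\ov p^{\,k},E\},\qquad \{\ov p^{\,k},G,E\otimes E\},
\]
where $G$ is $\lnot E$ or $\ov p\parr\lnot E$. No axiom is bad. Moreover, every inference with a bad conclusion has a bad premise. This is clear for $(\wk)$, $(\clo)$ and $(\parr)$. For $(\omega)$ take premise number $k+1$. If $E\otimes E$ is principal, take a premise that does not contain $G$. If $E_i=p\otimes E_{i-1}$ is principal, then either the left premise is $\{p\}$ or the right premise has fewer than $i-1$ copies of $\ov p$. By well-foundedness, no bad sequent is derivable.
\end{proof}

\subsection{Admissibility with contraction}

Fix a sequent $\Gamma_0$. Items and $\Delta_0$ are defined as in Section~\ref{s:G}, now without a bound on the values, and Lemma~\ref{l:den} remains true. In this subsection $\Seq$ is the set of finite multisets of items. Let $D\subseteq\Seq$ consist of the multisets derivable by means of
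\begin{itemize}
\item the axioms and rules of Figure~\ref{fig:L} other than $(\wk)$, written for items and their successors;
\item the axioms for exhausted items and the rule $(\fix)$;
\item the rule that infers $\Delta,a$, for a $\nu$-item $a$, from the premises $\Delta,a^{[i]}$ for all $i$.
\end{itemize}
By Lemma~\ref{l:den}, $\Delta_0\in D$ implies $\Lo\ct\vdash\Gamma_0$.

In place of families we use ordinary subsets of $\Seq$. We write $\Delta\Sigma$ for multiset union and put
\[
U\cdot V:=\{\Delta\Sigma\mid\Delta\in U,\ \Sigma\in V\},\qquad U^\perp:=\{\Sigma\mid U\cdot\{\Sigma\}\subseteq D\}.
\]
A set $U$ is \emph{regular} if $U=U^{\perp\perp}$.

\begin{lemma}\label{l:finite}
There are only finitely many regular sets.
\end{lemma}
\begin{proof}
Write $a\leq b$ if the items have the same position and the annotation of $a$ is pointwise at most that of $b$. The set $D$ is closed under replacing items by smaller ones. This follows by induction on derivations: the same rule applies, unless its principal item has become exhausted, and then we have an axiom.

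Write $\Delta\preceq\Sigma$ if there is a surjection $g$ from the item occurrences of $\Sigma$ onto those of $\Delta$ with $g(b)\leq b$ for all $b$. This quasi-order is compatible with multiset union. By the preceding paragraph and $(\ct)$, the set $D$ is downward closed for $\preceq$.

We claim that $\preceq$ is a well-quasi-order. For $\Delta\preceq\Sigma$ it suffices that
\begin{enumerate}
\item[(i)] there is an injection $\iota$ from $\Delta$ to $\Sigma$ with $a\leq\iota(a)$ for all $a$, and
\item[(ii)] every item of $\Sigma$ lies above some item of $\Delta$.
\end{enumerate}
Relation (i) is a well-quasi-order by the lemmas of Dickson and Higman. Relation (ii) says, for each of the finitely many positions, that the upward closure of the annotations in $\Delta$ includes that of the annotations in $\Sigma$. The upward closed subsets of $\mathbb N^k$ contain no infinite antichain under inclusion, by Maclagan's theorem~\cite{maclagan}, and no infinite strictly increasing chain, by Dickson's lemma. So they are well-quasi-ordered by $\supseteq$. The claim follows, since finite intersections of well-quasi-orders are well-quasi-orders.

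Each set $\{\Sigma\}^\perp$ is downward closed, and $\Sigma\preceq\Sigma'$ implies $\{\Sigma'\}^\perp\subseteq\{\Sigma\}^\perp$. If there were infinitely many different sets $\{\Sigma_k\}^\perp$, an increasing subsequence of the $\Sigma_k$ would give an infinite strictly decreasing chain of downward closed sets. A well-quasi-order has no such chain. Finally, every regular set is an intersection of sets $\{\Sigma\}^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:struct}(2)]
We adapt Section~\ref{s:emb}. Let $P_a:=\{\Delta\mid\Delta\{a\}\in D\}$, which is regular. Let $U^+$ consist of the multisets $\Delta$ of $\Diamond$-items with $\Delta^-\in U$. Literals, variables, $\Box$ and $\Diamond$ are interpreted by the same clauses as before. We put
\[
\sem\top:=\Seq,\qquad\sem{A\with B}:=\sem A\cap\sem B,\qquad\sem{A\parr B}:=(\sem A^\perp\cdot\sem B^\perp)^\perp .
\]
Dually, $\sem\bot$, $\sem{A\oplus B}$ and $\sem{A\otimes B}$ are the least regular sets that include $\emptyset$, $\sem A\cup\sem B$ and $\sem A\cdot\sem B$, respectively. The binders $\nu$ and $\mu$ are interpreted by $m$-fold iteration from $\sem\top$ and $\sem\bot$, where $m$ is now the number of regular sets. These iterations reach the greatest and least fixed points among the regular sets. Monotonicity, duality and substitution hold as in Lemma~\ref{l:trans}.

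Let $\Gamma^*$ be the product of the sets $\sem A^\perp$ for $A$ in $\Gamma$. We show by induction on derivations that $\Lp\ct\vdash\Gamma$ implies $\Gamma^*\subseteq D$. For a sequent $\Gamma,A$ this again means $\Gamma^*\subseteq\sem A$. For the axioms, the binary connectives and cut, it is the soundness of phase semantics~\cite{girard}, applied to the commutative monoid $\Seq$ with the distinguished subset $D$. The rules $(\clo)$, $(\ind)$ and $(\omega)$ are handled as in Theorem~\ref{th:emb}.

For $(\ct)$, let $\Delta\in\Gamma^*$ and $\Sigma\in\sem A^\perp$. The premise gives $\Delta\Sigma\Sigma\in D$, and hence $\Delta\Sigma\in D$. For $(\Box)$, we have $U^+\cdot V^+\subseteq(U\cdot V)^+$ and, as in every phase space, $U^{\perp\perp}\cdot V^{\perp\perp}\subseteq(U\cdot V)^{\perp\perp}$. So $\Box U\cdot\Box V\subseteq\Box(U\cdot V)$. Together with $\emptyset\in\Box\{\emptyset\}$ this gives $(\Diamond\Gamma)^*\subseteq\Box(\Gamma^*)\subseteq\sem{\Box A}$.

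Lemma~\ref{l:back} also carries over. We treat $\with$ like $\land$, and $\parr$ like $\lor$, using $\{a_0,a_1\}\in U_0^\perp\cdot U_1^\perp$. For $\oplus$ and $\otimes$ the rules give $P_{a_0}\cup P_{a_1}\subseteq P_a$ and $P_{a_0}\cdot P_{a_1}\subseteq P_a$, respectively, which suffices as $P_a$ is regular. For $\bot$, and at the start of the iteration for $\mu$, we use that $\sem\bot$ is the least regular set. For $\nu$, the proof of~\eqref{eq:nu} now works for every $i$. The greatest fixed point is included in all iterates, hence in $\bigcap_iP_{a^{[i]}}\subseteq P_a$. The other cases are unchanged.

Consequently $\Delta_0\in\Gamma_0^*$. If $\Lp\ct\vdash\Gamma_0$, then $\Delta_0\in D$, and so $\Lo\ct\vdash\Gamma_0$.
\end{proof}

\subsection{Non-effectiveness without weakening}

A \emph{machine} has counters $1,\ldots,d$ with $d\geq1$, finitely many states, an initial state $q_0$, and finitely many transitions $(q,o,q')$. The instruction $o$ is one of $\mathsf{inc}_j$, $\mathsf{dec}_j$, $\mathsf{zero}_j$ and $\mathsf{tick}$. The first two change counter $j$ by one, where $\mathsf{dec}_j$ requires a positive value. The last two leave the counters unchanged, and $\mathsf{zero}_j$ requires counter $j$ to be zero. We demand that every machine contains all loops $(q,\mathsf{inc}_j,q)$. A machine is \emph{live} if it has an infinite run from $(q_0,\vec0)$ with infinitely many ticks.

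Demri and Lazi\'c~\cite[Theorem 2.9(b)]{dl} prove that B\"uchi nonemptiness is $\Pi^0_1$-complete for counter automata with zero tests whose counters may increase at any time. Our loops express these increases, and a visit to an accepting state can be signalled by a tick from a new intermediate state. Hence liveness is $\Pi^0_1$-hard.

\begin{lemma}\label{l:live}
A machine is live if and only if for every $k$ it has a run from $(q_0,\vec0)$ with $k$ ticks.
\end{lemma}
\begin{proof}
One direction is trivial. For the other, let $Y_k$ be the set of configurations from which there is a run with $k$ ticks. These sets decrease, and because of the loops they are closed under lowering counters. By Dickson's lemma $Y_k=Y_{k+1}$ for some $k$. From every configuration in this set we can make a tick and return to the set. Since it contains $(q_0,\vec0)$, the machine is live.
\end{proof}

We encode runs by derivations. Let $C:=\nu X.\Diamond(\ov{p_0}\oplus X)$, with approximations $C_k$. Put $K:=\ov{p_0}\oplus C$ and $K_k:=\ov{p_0}\oplus C_k$, so that $C_0=\top$ and $C_{k+1}=\Diamond K_k$. For $1\leq j\leq d$ let
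\[
R_j:=\mu X.(\ov{p_j}\oplus\Diamond X),\qquad
Z_j:=\mu X.\Bigl(p_0\oplus\bigoplus_{1\leq l\leq d,\ l\neq j}(p_l\otimes X)\Bigr),
\]
where the inner sum is omitted if $d=1$. The value of counter $j$ will be the number of copies of $R_j$. Instructions are translated by
\[
\mathsf{inc}_j[B]:=R_j\parr B,\qquad\mathsf{dec}_j[B]:=p_j\otimes B,\qquad\mathsf{zero}_j[B]:=Z_j\with B,\qquad\mathsf{tick}[B]:=\Box B .
\]
Take a new variable $X_q$ for each state $q$. For a set $V$ of states, put $Q(q,V):=X_q$ if $q\in V$, and otherwise
\[
Q(q,V):=\mu X_q.\bigoplus_{(q,o,q')}o[Q(q',V\cup\{q\})],
\]
where the sum ranges over the transitions from $q$. The \emph{code} of the machine is $Q:=Q(q_0,\emptyset)$. A \emph{$q$-formula} is a formula beginning with $\mu X_q$ that is reached from $Q$ by unfolding fixed points and taking components of the other connectives. Its unfolding is a sum with one summand $o[B]$ for each transition $(q,o,q')$, where $B$ is a $q'$-formula.

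\begin{lemma}\label{l:code}
We have $\Lo\ct\vdash Q,K_k$ if and only if the machine has a run from $(q_0,\vec0)$ with $k$ ticks. A finite derivation can be computed from such a run.
\end{lemma}
\begin{proof}
Suppose there is a finite run from $(q,\vec c)$ with $k$ ticks. Let $B$ be a $q$-formula and let $\Gamma$ consist of $c_j$ copies of $R_j$ for each $j$. We derive $B,\Gamma,K_k$ by induction on the run. If $k=0$, use $(\oplus)$ and the axiom for $\top$. Otherwise unfold $B$ and select the summand of the first transition.
\begin{itemize}
\item For $\mathsf{inc}_j$ apply $(\parr)$.
\item For $\mathsf{dec}_j$ apply $(\otimes)$ with the derivable left premise $p_j,R_j$.
\item For $\mathsf{zero}_j$ apply $(\with)$. The premise $Z_j,\Gamma,K_k$ is derived by removing the members of $\Gamma$ one at a time with $(\clo)$, $(\oplus)$ and $(\otimes)$, until the derivable sequent $p_0,K_k$ remains.
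\item For $\mathsf{tick}$ reduce each $R_j$ to $\Diamond R_j$ and $K_k$ to $\Diamond K_{k-1}$, and apply $(\Box)$.
\end{itemize}
In each case the induction hypothesis gives the remaining premise.

For the converse we sort the formulae that can occur in a derivation of $Q,K_k$. The \emph{$j$-tokens} are $R_j$, $\ov{p_j}\oplus\Diamond R_j$, $\ov{p_j}$ and $\Diamond R_j$, for $j\geq1$. The \emph{clocks} are $K_i$ and $C_i$, of value $i$, and $\ov{p_0}$, of value $\infty$. All other formulae are \emph{controls}. A control is an atom $p_j$, a $q$-formula, some $Z_j$, or a partial sum (possibly a single summand) of the unfolding of a $q$-formula or of some $Z_j$. No control begins with $\Diamond$. A sequent of these formulae is \emph{running} if it contains no clock of value $0$. Except in $(\Box)$, the premises of a running conclusion are running. We establish four facts about derivable running sequents, each by induction on the derivation.

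(a) \emph{There is exactly one control.} This is clear for the axioms $p_j,\ov{p_j}$ and for conclusions of $(\Box)$, and the axiom for $\top$ is not running. In $(\otimes)$ the only control of each premise is its auxiliary formula, so the conclusion has one. A contraction on a control would have two controls in its premise, and so does not occur. All other inferences preserve the number of controls.

(b) \emph{If the control is $p_j$, the rest of the sequent is a single $j$-token if $j\geq1$, and a single clock if $j=0$.} This holds for axioms. It is preserved by $(\oplus)$ and $(\clo)$, and it excludes $(\ct)$. No other rule applies.

(c) \emph{If the control is $Z_j$ or a partial sum of its unfolding, there is no $j$-token.} For the control $p_0$ use (b). For $(\otimes)$ use (b) on the left and the induction hypothesis on the right. The remaining inferences do not change which sorts of tokens are present.

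(d) \emph{Let the control be a $q$-formula or a partial sum of its unfolding, let there be $c_j$ many $j$-tokens, and let all clocks have value at least $i\geq1$. Then there is a run from $(q,\vec c)$ with $i$ ticks.} For $(\oplus)$, $(\clo)$ and contractions on clocks we use the induction hypothesis directly. A contraction on a $j$-token corresponds to the loop $(q,\mathsf{inc}_j,q)$. An instance of $(\parr)$ corresponds to an $\mathsf{inc}$-transition. An instance of $(\otimes)$ corresponds to a $\mathsf{dec}$-transition by (b), and an instance of $(\with)$ to a $\mathsf{zero}$-transition by (c). In each case we put this transition in front of the run given by the induction hypothesis. Finally, $(\Box)$ corresponds to a tick. Its premise has the same numbers of tokens, and its clocks have value at least $i-1$. If $i=1$ we are done, and otherwise the induction hypothesis applies.

For $k\geq1$ the claim now follows from (d), and for $k=0$ it is trivial.
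\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:struct}(3)]
Let $W_0$ and $W_1$ be disjoint recursively enumerable sets that no recursive set separates. By $\Pi^0_1$-hardness we can compute from $e$ two machines, numbered $0$ and $1$, such that machine $i$ is live if and only if $e\notin W_i$. At least one of them is live. Let $Q^0$ and $Q^1$ be their codes, and put $H:=\Box Q^0\oplus\Box Q^1$.

Given $k$, a search finds a run with $k$ ticks of one of the two machines. Lemma~\ref{l:code}, followed by $(\Box)$ and $(\oplus)$, then gives a derivation of $H,C_{k+1}$. As $H,C_0$ is an axiom, $(\omega)$ yields $H,C$. From the axiom $\lnot\Diamond K,\Diamond K$ we get $\lnot C,\Diamond K$ by $(\clo)$. A cut gives a recursive $\Lp\ct$-derivation of
\[
H,\ \Diamond K,
\]
whose index is computable from $e$.

Suppose we could compute from it an index of an $\Lo\ct$-derivation of the same sequent. Read from the root, that derivation consists of finitely many instances of $(\oplus)$ and $(\ct)$, followed by an instance of $(\Box)$ with a premise $Q^i,K,\ldots,K$. So we could compute from $e$ a number $i\in\{0,1\}$ with $\Lo\ct\vdash Q^i,K$, where $(\ct)$ removes the extra copies of $K$.

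For every $k$, the sequents $\lnot C,C_k$ and $\lnot K,K_k$ are derivable. Indeed, $\lnot C,C_0$ is an axiom, $(\oplus)$ and $(\with)$ lead from $\lnot C,C_k$ to $\lnot K,K_k$, and $(\Box)$ and $(\clo)$ lead from there to $\lnot C,C_{k+1}$. By part~(2) of the theorem we get $\Lo\ct\vdash Q^i,K_k$ for all $k$. Lemmas~\ref{l:code} and~\ref{l:live} show that machine $i$ is live, that is, $e\notin W_i$.

The set of those $e$ for which we compute $i=1$ is therefore recursive, includes $W_0$, and is disjoint from $W_1$. This contradicts the choice of $W_0$ and $W_1$.
\end{proof}

\end{document}
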